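# GENERIC SMOOTHNESS OF THE MARGINAL FUNCTION OF A PARAMETRIC CONVEX PROBLEM WITH KUHN–TUCKER MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimization problem with finitely many variables, constraints and parameters, whose data are jointly of class $C^r$ and convex in the variables. We prove that if a Kuhn–Tucker point exists for every value of the parameter, then the marginal function is of class $C^{r-1}$ on a dense open set, and of class $C^\infty$ on such a set when $r=\infty$. No second order condition, uniqueness, analyticity or perturbation of the data is required, and the solutions may be nowhere differentiable. For every finite $r\ge1$ the loss of one derivative is unavoidable. For $C^\infty$ data the result extends to convex–concave problems having saddle points, and to continuous branches of Kuhn–Tucker points of nonconvex problems.

*2020 Mathematics Subject Classification.* Primary 90C31; Secondary 90C25, 52A20.

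*Key words and phrases.* Sensitivity analysis, marginal function, parametric convex problem, minimax problem, shadow of a convex body.

## 1. INTRODUCTION

Let $X=\mathbb R^d$, let $\Omega\subseteq\mathbb R^n$ be open, and let $f_0,\dots,f_p\in C^r(\Omega\times X)$ be convex in the second variable. For $\omega\in\Omega$ consider the problem
$$P(\omega):\qquad \text{minimize } f_0(\omega,x)\quad\text{subject to}\quad f_i(\omega,x)\le0,\quad i=1,\dots,p .$$
Affine equations are included as pairs of inequalities. The optimal value $\varphi(\omega)$ defines the marginal function. A feasible $x$ is a *Kuhn–Tucker point* if $-\nabla f_0(\omega,x)$ is a nonnegative combination of the gradients $\nabla f_i(\omega,x)$ of the active constraints. Here and below, $\nabla$ does not act on the parameter. Every Kuhn–Tucker point is a solution. The converse holds when some feasible point satisfies all the nonaffine constraints strictly, and in particular when all constraints are affine [18, §28].

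Even for linear problems, $\varphi$ may have kinks and jumps. A basic question of sensitivity analysis is whether such behavior is exceptional: is the marginal function of a *given* smooth family smooth near most values of the parameter?

For linear problems the answer is affirmative, by the work of Luc and Dien [16] and of Luc [15]. The latter paper shows that a polyhedron with $C^r$ coefficients has $C^r$ generators locally on a dense open set. It deduces that $\varphi$ is generically $C^r$ when the objective is linear, concave or polyhedral. Further piecewise linear problems are treated in [7]. In all these cases the optimum can be found among finitely many vertices, and the method does not reach smooth convex objectives or curved constraints.

Three approaches are available for nonlinear problems. The implicit function theorem applies under second order sufficient conditions [5], [8]. Sard's theorem and transversality provide such conditions after a perturbation of the data [10], [11], [20]. Stratification applies to semialgebraic or definable data [3], [6]. None of them covers an arbitrary smooth convex family, whose Hessian may vanish at every solution of every problem $P(\omega)$.

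Such degeneracy does create singularities. Kiselman [12] found a $C^\infty$ convex body whose shadow is not $C^2$, and Sedykh [19] found one whose shadow is not twice differentiable. Boman [4] found two plane $C^\infty$ convex bodies whose sum is not $C^5$; see also [1]. The boundaries of shadows and sums are described by marginal functions of convex problems. To our knowledge, it has not been determined whether the singularities of such functions can be dense.

The aim of this paper is to answer the question for convex problems, with the exact order of smoothness.

**Main Theorem.** *Let $1\le r\le\infty$, let $f_0,\dots,f_p\in C^r(\Omega\times X)$ be convex in $x$, and suppose that $P(\omega)$ has a Kuhn–Tucker point for every $\omega\in\Omega$. Then $\varphi$ is of class $C^{r-1}$ on a dense open subset of $\Omega$, where $\infty-1=\infty$.*

*For every finite $r\ge1$ there is such a problem, with one parameter, at most two variables and no constraints, for which $\varphi$ is of class $C^r$ on no interval.*

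Thus passing from linear to convex problems costs exactly one derivative, whatever the numbers of variables, constraints and parameters. The theorem cannot be proved by finding a smooth selection of solutions, since the unique solution of a $C^\infty$ problem may be any continuous function of $\omega$. We also show that the existence of multipliers cannot be replaced by solvability, nor convexity by quasiconvexity.

The paper is organized in the following way. Section 2 proves the positive assertion for finite $r$, and Section 3 proves its sharpness. Section 4 treats $C^\infty$ minimax problems, which contain the case $r=\infty$, and gives an application to shadows and sums of convex bodies. Section 5 deals with nonconvex problems.

## 2. A GENERIC SMOOTHNESS RESULT

In this section $1\le r<\infty$. We attach to each solution a list of numbers, computed from the Taylor polynomials of the data, which are candidates for the Taylor coefficients of $\varphi$ in a given direction. The computation may break down at individual points. The main step is to show that it cannot break down over a whole open set of parameters.

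For the first two lemmas the parameter is a real number $t$ near $0$. We fix a solution $x_0$ of $P(0)$ and assume Slater's condition at $t=0$: some point satisfies all the constraints strictly. We rescale the problem repeatedly, in the spirit of the Newton–Puiseux algorithm. The first rescaling gives the linearized problem familiar from Gol'shtein's formula for the directional derivative [9].

Put $g_i^0=f_i$. At stage $j$ we have functions $g_0^j,\dots,g_p^j$ of $(t,y)$, where $y\in X$. Set $q_i^j=g_i^j(0,\cdot)$, and let $v_j$ be the optimal value of
$$Q_j:\qquad\text{minimize } q_0^j(y)\quad\text{subject to}\quad q_i^j(y)\le0,\quad i=1,\dots,p.$$
For $j=0$ put $y_0=x_0$ and $V_0=\{0\}$. If $j\ge1$ and $v_j$ is finite, choose $y_j$ in the relative interior of the solution set of $Q_j$, and write the affine hull of that set as $y_j+V_j$. In both cases let $\Pi_j$ be the orthogonal projection onto $V_j$, and put
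$$I_j=\{i\ge1:q_i^j(y_j)=0\},\qquad B_j(t,y)=y_j+\Pi_jy+t(y-\Pi_jy).$$
The construction stops if $j=r$ or $v_j=-\infty$. Otherwise define
$$
g_i^{j+1}(t,y)=
\begin{cases}
t^{-1}\big(g_0^j(t,B_j(t,y))-v_j\big),& i=0,\\
t^{-1}g_i^j(t,B_j(t,y)),& i\in I_j,\\
g_i^j(t,B_j(t,y)),&\text{otherwise.}
\end{cases}\tag{1}
$$

We shall use the following theorem of Belousov and Klatte [2]: a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.

**Lemma 2.1.** *The construction is well defined, and at each stage $j\ge1$ that is reached the following assertions hold.*

(i) *The functions $g_i^j$ extend to $t=0$ as $C^{r-j}$ functions, convex in $y$ for $t\ge0$.*

(ii) *Applying (1) to the Taylor polynomials $G_i^0$ of degree $r$ of $f_i$ at $(0,x_0)$ produces polynomials $G_i^j(t,y)$. For fixed $y$, both $g_i^j-G_i^j$ and $\nabla g_i^j-\nabla G_i^j$ are $o(t^{r-j})$ as $t\downarrow0$. In particular, $q_i^j=G_i^j(0,\cdot)$ is a convex polynomial.*

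(iii) *$Q_j$ satisfies Slater's condition.*

(iv) *If $v_j$ is finite, then $Q_j$ has solutions, and $q_0^j$ and $q_i^j$, $i\in I_j$, are invariant under translations by $V_j$.*

*Proof.* Assertions (i), (iii) and (iv) hold for $j=0$. Assume them at a stage $j<r$ with $v_j$ finite. Since $B_j(0,y)\in y_j+V_j$, the functions divided by $t$ in (1) vanish at $t=0$. This gives (i) at stage $j+1$.

For $1\le k\le j+1$ put $\xi_k(t,\cdot)=B_0(t,\cdot)\circ\dots\circ B_{k-1}(t,\cdot)$. Then
$$
g_0^k(t,y)=t^{-k}\Big(f_0(t,\xi_k(t,y))-\sum_{l<k}v_lt^l\Big),\qquad g_i^k(t,y)=t^{-m_i}f_i(t,\xi_k(t,y))\quad(i\ge1),\tag{2}
$$
with integers $0\le m_i\le k$. The polynomial map $\xi_k-x_0$ is divisible by $t$. Hence replacing $f_i$ by $G_i^0$ changes the numerators in (2), and their gradients in $y$, by $o(t^r)$. The new numerators are polynomials. They are divisible by the indicated powers of $t$, because $g_i^k(t,y)$ stays bounded as $t\to0$. This proves (ii).

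Let $\hat y$ be a Slater point of $Q_j$ and put $w=(1-\Pi_j)(\hat y-y_j)$. For $i\in I_j$, invariance and convexity give
$$\langle\nabla q_i^j(y_j),w\rangle=\langle\nabla q_i^j(y_j),\hat y-y_j\rangle\le q_i^j(\hat y)<0.$$
Therefore $q_i^{j+1}(\kappa w)=\partial_tg_i^j(0,y_j)+\kappa\langle\nabla q_i^j(y_j),w\rangle$ is negative for large $\kappa$. For the other constraints, $q_i^{j+1}(\kappa w)=q_i^j(y_j)<0$. This proves (iii).

If $v_{j+1}$ is finite, $Q_{j+1}$ has solutions by [2]. The function $q_0^{j+1}-v_{j+1}$ vanishes on the solution set. So does $q_i^{j+1}$ for $i\in I_{j+1}$, since it is convex, nonpositive on that set and zero at a relative interior point. Being polynomials, these functions vanish on $y_{j+1}+V_{j+1}$. A finite convex function that is constant on a line is constant on every parallel line [18, Theorem 8.6]. This proves (iv). $\square$

For $t>0$ the map $\xi_j(t,\cdot)$ is an affine bijection. By (2),
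$$D_j(t):=t^{-j}\Big(\varphi(t)-\sum_{l<j}v_lt^l\Big)$$
is the infimum of $g_0^j(t,\cdot)$ subject to $g_i^j(t,\cdot)\le0$, $i\ge1$.

**Lemma 2.2.** *Suppose that stage $j\ge1$ is reached. Then*

(i) $\limsup_{t\downarrow0}D_j(t)\le v_j$.

*Suppose in addition that $v_j$ is finite, that $t_\nu\downarrow0$, and that $x_\nu$ solves $P(t_\nu)$.*

(ii) *If $(x_\nu)$ is bounded, then $t_\nu D_j(t_\nu)\to0$.*

(iii) *If $x_\nu\to x_0$ and $j<r$, then $D_j(t_\nu)\to v_j$.*

*Proof.* The Slater points of $Q_j$ are dense in its feasible set, and each remains feasible for small $t>0$. This gives (i).

Define $y_\nu^j$ by $\xi_j(t_\nu,y_\nu^j)=x_\nu$, and put $\varepsilon_\nu^j=t_\nu(1+|y_\nu^j|)$. For $u\in X$ let
$$\ell_{i,u}(y)=q_i^j(u)+\langle\nabla q_i^j(u),y-u\rangle .$$
For fixed $u$, the gradient inequality for $g_i^j(t_\nu,\cdot)$ at $u$ and Lemma 2.1(ii) give
$$
\ell_{0,u}(y_\nu^j)\le D_j(t_\nu)+\rho_\nu,\qquad \ell_{i,u}(y_\nu^j)\le\rho_\nu\quad(i\ge1),\tag{3}
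$$
where $\rho_\nu=O(\varepsilon_\nu^j)$ if $j<r$, and $\rho_\nu=o(\varepsilon_\nu^j/t_\nu)$ if $j=r$.

We claim that at every stage reached, $\varepsilon_\nu^j$ is bounded if $(x_\nu)$ is bounded, and tends to $0$ if $x_\nu\to x_0$. For $j=1$ this is clear, because $\varepsilon_\nu^1=t_\nu+|x_\nu-x_0|$. Assume the claim for some $j<r$ with $v_j$ finite. Let $\delta(y)$ denote the distance from $y$ to $y_j+V_j$. Inverting $B_j$ gives
$$\varepsilon_\nu^{j+1}\le C\varepsilon_\nu^j+\delta(y_\nu^j).\tag{4}$$
We may assume $V_j\ne X$, since otherwise $\delta=0$.

Fix $\sigma>0$ and consider the sphere $S_\sigma=\{y_j+w:w\in V_j^\perp,\ |w|=\sigma\}$. At each $u\in S_\sigma$, one of the functions $q_0^j-v_j$ and $q_i^j$, $i\in I_j$, is positive. Otherwise the points of the segment $(y_j,u]$ close to $y_j$ would solve $Q_j$ without lying in $y_j+V_j$. By compactness, there are finitely many functions of the form $\ell_{0,u}-v_j$ or $\ell_{i,u}$, $i\in I_j$, whose maximum $\Lambda$ is at least some $\eta>0$ on $S_\sigma$.

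The function $\Lambda$ is convex and invariant under $V_j$, and $\Lambda(y_j)\le0$. Hence $\Lambda(y)\ge\eta\,\delta(y)/\sigma$ whenever $\delta(y)\ge\sigma$. On the other hand, (3) and (i) give $\Lambda(y_\nu^j)\le o(1)+O(\varepsilon_\nu^j)$. Thus
$$\delta(y_\nu^j)\le\max\{\sigma,\ o(1)+O(\varepsilon_\nu^j)\}$$
for every fixed $\sigma>0$. Together with (4), this proves the claim.

Finally, Slater's condition provides multipliers $\lambda_i\ge0$ for $Q_j$ at $y_j$. They satisfy $\ell_{0,y_j}+\sum_i\lambda_i\ell_{i,y_j}\equiv v_j$. By (3), $D_j(t_\nu)\ge v_j-(1+\sum_i\lambda_i)\rho_\nu$. Assertions (ii) and (iii) follow from this inequality, the claim and (i). $\square$

The next lemma concerns functions of one real variable. It assumes no uniformity of the remainders.

**Lemma 2.3.** *Let $k\ge1$, and let $\psi$ be a function on an open interval such that, at every point $s$,*
$$\psi(s+t)=\sum_{l=0}^kc_l(s)t^l+R(s,t),\qquad R(s,t)=o(t^k)\ \text{ as }t\downarrow0,$$
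*where $c_0=\psi$ and $c_0,\dots,c_{k-1}$ are continuous.*

(i) *If $c_k$ is continuous, then $\psi\in C^k$ and $\psi^{(l)}=l!\,c_l$ for $l\le k$.*

(ii) *If $c_k$ is bounded and lower semicontinuous, then there is a point $s$ at which $R(s,t)/t^{k+1}$ does not tend to $-\infty$ as $t\downarrow0$.*

*Proof.* Write $D_+$ and $D^+$ for the lower and upper right Dini derivatives. For a lower semicontinuous function $u$,
$$D_+u<A\ \text{ on }[a,b)\quad\Longrightarrow\quad u(b)-u(a)\le A(b-a).\tag{5}$$
Indeed, the set of $s\in[a,b]$ with $u(s)\le u(a)+A(s-a)$ is closed, and its largest element can only be $b$.

By induction on $k$, we may assume that $\psi\in C^{k-1}$ and $\psi^{(l)}=l!\,c_l$ for $l<k$. Put $u=\psi^{(k-1)}$. If $u(s+t)-u(s)\ge At$ for small $t>0$, then $k-1$ integrations give $k!\,c_k(s)\ge A$. The same holds with the inequalities reversed. Hence
$$D_+u\le k!\,c_k\le D^+u .$$
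By (5), applied to $u$ and $-u$, the difference quotient of $u$ over any interval lies between the infimum and the supremum of $k!\,c_k$ there. This proves (i).

In case (ii) it shows that $u$ is Lipschitz, with $u'=k!\,c_k$ almost everywhere. Since $c_k$ is finite, (5) excludes the possibility that $D_+c_k=-\infty$ everywhere. So there are $s$ and $A$ with $c_k(s+t)\ge c_k(s)-At$ for small $t>0$. Integrating $k$ times gives $R(s,t)\ge-At^{k+1}/(k+1)$. $\square$

We return to $\omega\in\Omega\subseteq\mathbb R^n$ and drop Slater's condition. From now on $\pi$ denotes the projection onto the parameter.

**Theorem 2.1.** *Let $1\le r<\infty$, let $f_0,\dots,f_p\in C^r(\Omega\times X)$ be convex in $x$, and suppose that every $P(\omega)$ has a Kuhn–Tucker point. Then $\varphi$ is of class $C^{r-1}$ on a dense open subset of $\Omega$.*

*Proof. Step 1: reduction of the constraints.* For $I\subseteq\{1,\dots,p\}$ let $Z_I$ be the set of pairs $(\omega,x)$ such that:

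- $x$ is feasible for $P(\omega)$, and $f_i(\omega,x)=0$ for $i\in I$;
- the gradients $\nabla f_i(\omega,x)$, $i\in I$, are linearly independent;
- $-\nabla f_0(\omega,x)$ is a nonnegative combination of them.

Each $Z_I$ is locally closed. By Carathéodory's theorem for cones, the sets $\pi(Z_I)$ cover $\Omega$.

Let $P_I(\omega)$ be the problem that retains only the constraints in $I$. If $(\omega,x)\in Z_I$, then $x$ solves $P_I(\omega)$ by convexity, so its optimal value is $\varphi(\omega)$. By linear independence, $P_I(\omega)$ satisfies Slater's condition.

*Step 2: decomposition into compact sets.* Fix $e\in\mathbb R^n$. For $z=(\omega,x)\in Z_I$, apply the construction to the family $P_I(\omega+te)$, with $x_0=x$. Denote the resulting values by $v_j(z)$, and let $k(z)\le r$ be the last index for which the value is finite. The problem $Q_1$ is the linearized problem, and the multipliers of $x$ bound it from below. Hence $k(z)\ge1$.

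Let $J(z)$ be the list consisting of $x$ and the coefficients of the Taylor polynomials $G_i^0$. The map $J$ is continuous. By Lemma 2.1(ii), the construction uses only $J(z)$. It consists of finitely many operations on polynomials of bounded degree: substitution, division by $t$, and the formation of $v_j$, $V_j$, $y_j$ and $I_j$. By the Tarski–Seidenberg theorem and the existence of semialgebraic selections [6, Chapters 2 and 6], we can choose the $y_j$ so that all these operations are semialgebraic.

Consequently, the lists for which the construction can be carried out form a semialgebraic set, on which $k$ and the finite values $v_j$ are semialgebraic functions. By cell decomposition [6, Chapter 3], this set is a finite union of locally closed sets on each of which $k$ is constant and $v_0,\dots,v_k$ are continuous.

Taking preimages under $J$, we write each $Z_I$ as a countable union of compact sets $K$ on which $k$ is constant and $v_0,\dots,v_k$ are continuous. By Baire's theorem, the union $U_e$ of the interiors of the sets $\pi(K)$ is dense in $\Omega$. Fix $K$ such that $U=\operatorname{int}\pi(K)$ is nonempty.

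*Step 3: coefficients of order less than $k$.* Let $z=(\omega,x)\in K$ with $\omega\in U$. For small $t$, the problem $P_I(\omega+te)$ has value $\varphi(\omega+te)$, and $K$ supplies a bounded family of solutions. By Lemma 2.2(ii) with $j=k$,
$$\varphi(\omega+te)=\sum_{l<k}v_l(z)t^l+o(t^{k-1}),\qquad t\downarrow0.\tag{6}$$
Thus, for $l<k$, the number $v_l(z)$ depends only on $\omega$. Call it $c_l(\omega)$. Since $K$ is compact and $v_l$ is continuous, $c_l$ is continuous on $U$.

*Step 4: we have $k=r$.* Suppose that $k<r$. Then $v_{k+1}=-\infty$ throughout $K$. For $\omega\in U$ put
$$c_k(\omega)=\min\{v_k(z):z\in K,\ \pi(z)=\omega\}.$$
This function is bounded and lower semicontinuous.

Fix $\omega\in U$. By Step 3, the function $D_k(t)$ is the same for all $z\in K$ over $\omega$. Lemma 2.2(i) gives $\limsup_{t\downarrow0}D_k(t)\le c_k(\omega)$. Given $t_\nu\downarrow0$, choose $(\omega+t_\nu e,x_\nu)\in K$. A subsequence converges to some $z\in K$ over $\omega$, and along it $D_k(t_\nu)\to v_k(z)\ge c_k(\omega)$ by Lemma 2.2(iii). Therefore
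$$\varphi(\omega+te)=\sum_{l\le k}c_l(\omega)t^l+R(\omega,t),\qquad R(\omega,t)=o(t^k).$$

Now apply Lemma 2.2(i) with $j=k+1$ at a point $z$ where the minimum defining $c_k(\omega)$ is attained. It gives $R(\omega,t)/t^{k+1}\to-\infty$. This holds for every $\omega\in U$, which contradicts Lemma 2.3(ii) on a line in the direction $e$.

*Step 5: conclusion.* By Step 4, (6) and Lemma 2.3(i), the derivatives $\partial_e^l\varphi$, $0\le l\le r-1$, exist and are continuous on $U_e$. They are therefore also derivatives in the sense of distributions.

Choose finitely many vectors $e$ such that, for each $l\le r-1$, the powers $\langle e,\cdot\rangle^l$ span the homogeneous polynomials of degree $l$. The intersection of the corresponding sets $U_e$ is open and dense. On it, every distributional partial derivative of $\varphi$ of order $l\le r-1$ is a linear combination of the continuous functions $\partial_e^l\varphi$. Hence $\varphi$ is of class $C^{r-1}$ there. $\square$

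In particular, the theorem applies to any convex $C^r$ objective on a polyhedron with $C^r$ coefficients, provided only that the minimum is attained for every $\omega$.

## 3. A SHARPNESS RESULT

**Theorem 3.1.** *Let $r\ge1$ be an integer. Let $X=\mathbb R$ if $r$ is odd, and $X=\mathbb R^2$ if $r$ is even. There is a function $f\in C^r((0,1)\times X)$, convex in $x$ and attaining its minimum in $x$ for every $\omega$, such that $\varphi(\omega)=\min_xf(\omega,x)$ is of class $C^r$ on no interval.*

For odd $r$ we use a regularized distance of the kind studied in [14]. For even $r$ we corrugate the curve of solutions, as in the Nash–Kuiper construction [13], until it becomes a nonrectifiable critical arc reminiscent of Whitney's example [21].

*Proof for odd $r$.* Enumerate the rationals of $(0,1)$ as $a_1,a_2,\dots$. Let $s:\mathbb R\to\mathbb R$ be the continuous generalized inverse of
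$$\omega\longmapsto\omega+\sum_{a_m<\omega}2^{-m}.$$
Then $s$ is nondecreasing and $1$-Lipschitz, with $s(0)=0$ and $s(2)=1$. The set $J_m=s^{-1}(a_m)$ is an interval of length $2^{-m}$, and all other level sets are points.

Let $\eta$ be a smooth probability density supported in $[-1,1]$. Define $\rho=\rho(\omega,x)$ by
$$\rho+\omega=\int s(x+\rho u/2)\,\eta(u)\,du .$$
The right side is $\tfrac12$-Lipschitz in $\rho$, and nondecreasing and $1$-Lipschitz in $x$. Hence $\rho$ is uniquely defined, Lipschitz, nondecreasing in $x$, and has the sign of $s(x)-\omega$. Near every point of $\{a_m\}\times\operatorname{int}J_m$ we have $\rho=a_m-\omega$.

For $\rho\ne0$ the right side is smooth in $(x,\rho)$, and its derivatives of order $l\ge1$ are $O(|\rho|^{1-l})$. Implicit differentiation gives the same bounds for the derivatives of $\rho(\omega,x)$. So the derivatives of order $l$ of $g=\rho^r$ are $O(|\rho|^{r-l})$ on $\{\rho\ne0\}$. It follows that $g$ and $g_-=\min(g,0)$ are of class $C^{r-1}$, with Lipschitz derivatives of order $r-1$.

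Put $f(\omega,x)=\int_0^xg(\omega,u)\,du$. Since $r$ is odd, $g$ is nondecreasing in its second variable, and $f$ is convex in $x$. The derivative $\partial_\omega^rg$ is bounded and continuous on the open set
$$\{\rho\ne0\}\cup\bigcup_m\big(\{a_m\}\times\operatorname{int}J_m\big).$$
The complement of this set has at most two points over each $\omega$. By dominated convergence, $\partial_\omega^rf$ exists and is continuous. The other derivatives of order $r$ of $f$ are derivatives of order $r-1$ of $g$. Thus $f\in C^r$.

The minimum is attained on $s^{-1}(\omega)$, and $\varphi(\omega)=\int_0^2g_-(\omega,u)\,du$. For $u\notin J_m$ the integrand is smooth in $\omega$ near $a_m$. For $u\in\operatorname{int}J_m$ it equals $-\max(\omega-a_m,0)^r$ near $a_m$. By dominated convergence again, the right and left derivatives of $\varphi^{(r-1)}$ at $a_m$ differ by $r!\,2^{-m}$. $\square$

*Proof for even $r$.* Identify $X$ with $\mathbb C$. Fix a radial smooth function $\chi$ which equals $1$ on the unit disc and is supported in the open disc of radius $2$. Let $c\in(0,1/3)$ be small, depending only on $r$ and $\chi$. Put
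$$\epsilon_k=ck^{-1/3},\qquad m_k=\frac1{2\pi}\int_0^{2\pi}e^{i\epsilon_k\sin\tau}d\tau,\qquad R_k=(m_1\cdots m_k)^{-1},\qquad R_0=1.$$
The number $m_k$ is real and equals $1-\epsilon_k^2/4+O(\epsilon_k^4)$. Hence $R_k$ grows faster than any power of $k$.

We shall choose frequencies $N_k$ successively, each a sufficiently large integer multiple of $2\pi k!$. Start from $\gamma_0(\omega)=\omega$, $b_0=1$ and $\varphi_0(\omega)=-\omega^r$, and define
$$\gamma_k'=\frac{e^{i\epsilon_k\sin N_k\omega}}{m_k}\,\gamma_{k-1}',\qquad b_k=\Big(1+\frac ck\cos N_k\omega\Big)b_{k-1},\qquad\varphi_k^{(r)}=-r!\,b_k .$$
We require that $\gamma_k(0)=0$, and that $\varphi_k-\varphi_{k-1}$ be a trigonometric polynomial without constant term. The latter is possible once $N_k$ exceeds the frequencies of $b_{k-1}$. Then $|\gamma_k'|=R_k$, and the Riesz products $b_k$ satisfy $0<b_k\le2k^c$ for $k\ge1$.

For $\omega\in(0,1)$ put
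$$F_k(\omega,x)=\varphi_k(\omega)+b_k(\omega)R_k^{-r}|x-\gamma_k(\omega)|^r,\qquad \chi_k(\omega,x)=\chi\Big(\frac{N_k(x-\gamma_{k-1}(\omega))}{R_{k-1}}\Big).$$
Define smooth functions by
$$H_0=F_0,\qquad H_k=H_{k-1}+\chi_k(F_k-F_{k-1}).$$
The $k$th modification takes place in the tube $T_k=\{|x-\gamma_{k-1}(\omega)|\le2R_{k-1}/N_k\}$.

*Estimates in the tube.* Fix $\omega_0\in(0,1)$. Write $N=N_k$ and $b=b_{k-1}(\omega_0)$, and use coordinates $(\tau,\zeta)$ given by
$$\omega=\omega_0+\tau/N,\qquad x=\gamma_{k-1}(\omega_0)+\gamma_{k-1}'(\omega_0)\zeta/N.$$
Below, $O(\epsilon_k)$ denotes a function whose derivatives of orders $0,\dots,r$ in $(\tau,\zeta)$ are bounded by $C\epsilon_k$ for $\tau=0$, $|\zeta|\le2$. The constant $C$ depends only on $r$ and $\chi$. Terms that tend to zero in this sense as $N\to\infty$, uniformly in $\omega_0$, are absorbed by taking $N$ large.

Let $w$ be the periodic primitive with mean zero of $m_k^{-1}e^{i\epsilon_k\sin\tau}-1$. Its derivatives of orders $0,\dots,r$ are bounded by $C\epsilon_k$. Integration by parts gives
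$$N(\gamma_k-\gamma_{k-1})(\omega)=\gamma_{k-1}'(\omega)w(N\omega)-\gamma_{k-1}'(0)w(0)-\int_0^\omega\gamma_{k-1}''(u)w(Nu)\,du .$$
The last integral tends to zero with its $\tau$-derivatives as $N\to\infty$. Hence, for both $j=k-1$ and $j=k$,
$$\frac{N(x-\gamma_j(\omega))}{\gamma_{k-1}'(\omega_0)}=\zeta-\tau+O(\epsilon_k),\qquad \frac{b_j(\omega)}{R_j^r}=\frac b{R_{k-1}^r}\big(1+O(\epsilon_k)\big).\tag{7}$$
Termwise integration of $b_{k-1}\cos N\omega$ also gives $N^r(\varphi_k-\varphi_{k-1})=b\,O(\epsilon_k)$, since $c/k\le\epsilon_k$.

For small $c$, (7) implies $|\gamma_k-\gamma_{k-1}|\le R_{k-1}/(2N_k)$. So, if $N_{k+1}$ is large, $T_{k+1}$ lies in the interior of the set where $\chi_k=1$. By induction, $H_{k-1}=F_{k-1}$ near $T_k$, and therefore $H_k=(1-\chi_k)F_{k-1}+\chi_kF_k$ there. The derivatives of $\chi_k$ in $(\tau,\zeta)$ are bounded by (7). We obtain, on $T_k$,
$$H_j=\varphi_{k-1}(\omega)+bN^{-r}\big(|\zeta-\tau|^r+O(\epsilon_k)\big),\qquad j=k-1,\ k.\tag{8}$$

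*Convexity.* For $1\le|\zeta|\le2$ the Hessian of $|\zeta|^r$ is uniformly positive definite. By (8), the Hessian of $H_k$ in $x$ is positive definite there if $c$ is small. For $|\zeta|<1$ we have $H_k=F_k$, and outside $T_k$ we have $H_k=H_{k-1}$. By induction, $H_k$ is convex in $x$. Its minimum is $\varphi_k(\omega)$, attained at $\gamma_k(\omega)$.

*Convergence.* We have $\partial_\tau^r|\zeta-\tau|^r=r!$ and $\varphi_{k-1}^{(r)}(\omega_0)=-r!\,b$. These terms cancel in (8), so $|\partial_\omega^rH_k|\le Cb\epsilon_k$ on $T_k$. Every other derivative of order $r$ involves $x$, and is bounded there by $Cb/R_{k-1}$. Thus
$$|D^rH_k|\le\beta_k:=Ck^c(\epsilon_k+R_{k-1}^{-1})\quad\text{on }T_k,\qquad \beta_k\to0.$$

Let $l>k$. Outside $T_{k+1}$ we have $H_l=H_k$. Near a point of $T_{k+1}$ we have $H_l=H_j$, where $j\le l$ is the last index for which $T_j$ contains that point. Hence $|D^r(H_l-H_k)|\le2\sup_{j\ge k}\beta_j$ everywhere.

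By (8), we can also arrange that the derivatives of $H_k-H_{k-1}$ of order less than $r$ are bounded by $2^{-k}$. We impose the same bound on $|\gamma_k-\gamma_{k-1}|$ and $|\varphi_k-\varphi_{k-1}|$. Then $H_k$ converges in $C^r$ to a function $f$ which is convex in $x$. The point $\lim\gamma_k(\omega)$ minimizes $f(\omega,\cdot)$, and the minimum is $\varphi=\lim\varphi_k$.

*Failure of smoothness.* Let $\Delta_h^r$ denote the $r$th forward difference with step $h$. After stage $k$, choose $0<h_k<1/k$ such that $|h_k^{-r}\Delta_{h_k}^r\varphi_k-\varphi_k^{(r)}|\le1$ everywhere. Choose the later frequencies so large that $|\varphi-\varphi_k|\le h_k^r$.

If $a\in(0,1)$ is rational, then $\cos N_ka=1$ for all large $k$, so $b_k(a)\to\infty$. Consequently,
$$h_k^{-r}\Delta_{h_k}^r\varphi(a)=-r!\,b_k(a)+O(1)\longrightarrow-\infty .$$
Thus $\varphi$ is not of class $C^r$ near any rational point. $\square$

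Two simpler examples show other limits of the Main Theorem.

**Example 3.1.** Let $\xi:\Omega\to\mathbb R$ be any continuous function. Choose smooth functions $\alpha_m\le\xi\le\beta_m$ with $\beta_m-\alpha_m\to0$. Let $\theta$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. For sufficiently small $c_m>0$, the function
$$f(\omega,x)=\sum_mc_m\big[\theta(x-\beta_m(\omega))+\theta(\alpha_m(\omega)-x)\big]$$
is $C^\infty$, nonnegative and convex in $x$, and it vanishes exactly on the graph of $\xi$. So the unique minimizer may be nowhere differentiable. Moreover, the problem of minimizing $x$ subject to $f(\omega,x)\le0$ is always solvable and has marginal function $\xi$. Hence, for $r\ge2$, the existence of multipliers cannot be replaced by solvability.

**Example 3.2.** Let $a\in C^\infty(\mathbb R)$ vanish on a Cantor set of positive measure and have a simple zero in each gap. Then $\min\{a(\omega)x:|x|\le1\}=-|a(\omega)|$ is not $C^1$ near any point of the Cantor set. Thus, even for linear problems, the dense open set need not have full measure.

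## 4. PARAMETRIC MINIMAX PROBLEM

For $C^\infty$ data, Theorem 2.1 gives a dense open set for each finite order. A separate argument is needed to obtain one open set that serves all orders, and this argument applies to a wider class of problems.

A smooth map is *flat* at a point if it vanishes there together with all its derivatives. We write $O(|h|^\infty)$ for a quantity that is $O(|h|^m)$ for every $m$. The following lemma is a variant of the decomposition in A. P. Morse's proof of the Morse–Sard theorem [17].

**Lemma 4.1.** *Let $N$ be a second countable $C^\infty$ manifold, let $\pi:N\to\Omega$ and $F:N\to\mathbb R^m$ be $C^\infty$, and let $Z\subseteq F^{-1}(0)$ be $\sigma$-compact. Then $Z$ is a countable union of compact sets $K$, each of one of the following two kinds.*

(a) *$\pi(K)$ has measure zero.*

(b) *There are open balls $U\subseteq\Omega$ and $W\subseteq\mathbb R^l$, $l\ge0$, a smooth embedding $\Theta:U\times W\to N$ with $\pi(\Theta(\omega,w))=\omega$, and a compact set $K'\subseteq U\times W$, such that $K=\Theta(K')$ and $F\circ\Theta$ is flat at every point of $K'$.*

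*Proof.* We use induction on $\dim N$. In dimension zero, $N$ is countable and (a) applies.

Suppose that $F$ is not flat at a point of $Z$. In a chart around that point, some partial derivative $H$ of a component of $F$, possibly of order zero, satisfies $H=0$ and $dH\ne0$ at the point. All such points therefore lie on countably many smooth hypersurfaces, to which the induction hypothesis applies.

The points of $Z$ at which $\pi$ is not a submersion form a $\sigma$-compact set, whose image has measure zero by Sard's theorem. The points of $Z$ at which $F$ is flat and $\pi$ is a submersion also form a $\sigma$-compact set. The local normal form of a submersion divides it into sets of kind (b). $\square$

Let $A\subseteq\mathbb R^d$ and $B\subseteq\mathbb R^p$ be products of copies of $\mathbb R$ and $[0,\infty)$.

**Theorem 4.1.** *Let $L\in C^\infty(\Omega\times\mathbb R^d\times\mathbb R^p)$. Suppose that, for every $\omega$, the function $L(\omega,x,y)$ is convex in $x$ and concave in $y$ on $A\times B$, and has a saddle point there. Let $\varphi(\omega)$ be the saddle value.*

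(i) *$\varphi$ is of class $C^\infty$ on a dense open subset of $\Omega$.*

(ii) *If the saddle points admit a locally bounded selection, then for almost every $\omega$ there is a $C^\infty$ function $\psi_\omega$ near $0$ such that $\varphi(\omega+h)=\psi_\omega(h)+O(|h|^\infty)$.*

*Proof.* Write $u=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$. A point $u\in A\times B$ is a saddle point if and only if
$$F_a(\omega,u)(u_a'-u_a)\ge0\qquad\text{for every index }a\text{ and every }u'\in A\times B.$$
Divide the set of saddle pairs $(\omega,u)$ according to the relatively open face $E$ of $A\times B$ that contains $u$, and the set $J=\{a:F_a(\omega,u)=0\}$. This gives finitely many locally closed parts. If $a\notin J$, then $F_a>0$ on the part, and the $a$th coordinate is zero on $E$ and nonnegative on $A\times B$. Apply Lemma 4.1 to each part, with $N=\Omega\times E$ and the map $(F_a)_{a\in J}$.

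Consider a set of kind (b) and a point $(\omega,w)\in K'$. For small $h$ write $\Theta(\omega+h,w)=(\omega+h,\tilde u)$, where $\tilde u=(\tilde x,\tilde y)\in E$. Then
$$F_a(\omega+h,\tilde u)(u_a'-\tilde u_a)\ge-(1+|u'|)\,O(|h|^\infty),\qquad u'\in A\times B.\tag{9}$$
For $a\in J$ this follows from flatness. For $a\notin J$ the left side is nonnegative.

Suppose that saddle points $u'=(x',y')$ for the parameter $\omega+h$ can be chosen bounded as $h\to0$. The saddle inequality, convexity and (9) give
$$\varphi(\omega+h)\ge L(\omega+h,x',\tilde y)\ge L(\omega+h,\tilde x,\tilde y)-O(|h|^\infty).$$
Concavity gives the opposite estimate in the same way. With $\psi=L\circ\Theta$, we obtain
$$\varphi(\omega+h)=\psi(\omega+h,w)+O(|h|^\infty).\tag{10}$$
Almost every $\omega$ lies in the projection of a set of kind (b). This proves (ii).

By Baire's theorem, the interiors of the projections of the sets of kind (b) have dense union. On such an interior, $K$ itself supplies bounded saddle points, so (10) holds at every point. The Taylor coefficients of $\psi(\cdot,w)$ at $\omega$ are continuous on $K'$, and by (10) they depend only on $\omega$. By compactness they are continuous functions of $\omega$. Lemma 2.3(i), applied to every order and direction, and Step 5 of the proof of Theorem 2.1 now show that $\varphi$ is $C^\infty$ on this interior. $\square$

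Assertion (ii) is related to Yomdin's work on the higher differentiability, almost everywhere, of maxima of smooth families; see [22].

Take $L=f_0+\sum_iy_if_i$, $A=X$ and $B=[0,\infty)^p$. The saddle points are the Kuhn–Tucker points together with their multipliers, and the saddle value is the marginal function. Thus Theorem 4.1(i) gives the case $r=\infty$. With Theorems 2.1 and 3.1, this completes the proof of the Main Theorem.

**Corollary 4.1.** *Let $2\le r\le\infty$. Let $C_i\subset\mathbb R^{d_i}$, $i=1,\dots,m$, be convex bodies with $C^r$ boundaries, and let $T$ be a linear map of $\prod_i\mathbb R^{d_i}$ onto $\mathbb R^n$. Then the boundary of $T(C_1\times\dots\times C_m)$ is a $C^{r-1}$ hypersurface outside a relatively closed nowhere dense subset. In particular, this holds for shadows and Minkowski sums of $C^r$ convex bodies.*

*Proof.* We may assume that $0\in\operatorname{int}C_i$. Let $\mu_i$ be the gauge of $C_i$, and let $\mu$ be the gauge of the image. Let $\theta$ be smooth and convex, zero on $(-\infty,\tfrac12]$ and with positive derivative elsewhere. The functions $\theta\circ\mu_i$ are convex and of class $C^r$. The problem
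$$\text{minimize }\tau\quad\text{subject to}\quad\theta(\mu_i(x_i))\le\tau\ \ (i=1,\dots,m),\qquad T(x_1,\dots,x_m)=\omega$$
is solvable and has value $\theta(\mu(\omega))$. Its nonaffine constraints can be satisfied strictly, so it has Kuhn–Tucker points. By the Main Theorem, $\mu$ is $C^{r-1}$ on a dense open subset of $\{\mu>\tfrac12\}$. By homogeneity, it is $C^{r-1}$ on a dense open cone. The implicit function theorem applied to $\mu=1$ finishes the proof. $\square$

## 5. PARAMETRIC NONCONVEX PROBLEM

Convexity cannot be weakened to quasiconvexity in the Main Theorem.

**Example 5.1.** Let $s$, $a_m$ and $J_m$ be as in the proof of Theorem 3.1 for odd $r$. Choose nonzero smooth functions $\beta_m\ge0$, supported in $J_m$ and so small that
$$f(\omega,x)=\sum_m(a_m-\omega)\int_{-\infty}^x\beta_m(u)\,du$$
converges with all its derivatives. Then $\partial_xf=(s(x)-\omega)\sum_m\beta_m(x)$. Hence $f(\omega,\cdot)$ is quasiconvex and attains its minimum on $s^{-1}(\omega)$. The marginal function is
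$$\varphi(\omega)=-\sum_m\max(\omega-a_m,0)\int\beta_m ,$$
which has a kink at every rational point of $(0,1)$.

In this example the solutions jump on a dense set. When they do not jump, no convexity is needed for $C^\infty$ data.

**Theorem 5.1.** *Let $f_0,\dots,f_p\in C^\infty(\Omega\times X)$, not necessarily convex. Let $x:\Omega\to X$ be continuous, and suppose that $x(\omega)$ is a Kuhn–Tucker point of $P(\omega)$ for every $\omega$. Then $\omega\mapsto f_0(\omega,x(\omega))$ is of class $C^\infty$ on a dense open subset of $\Omega$.*

*Proof.* Define $Z_I$ as in the proof of Theorem 2.1. For each $I$ put $L=f_0+\sum_{i\in I}\lambda_if_i$ on $N=\Omega\times X\times\mathbb R^I$, and let $F$ be the gradient of $L$ in $(x,\lambda)$. Let $Z$ consist of the triples $(\omega,x(\omega),\lambda)$ such that $(\omega,x(\omega))\in Z_I$ and $F=0$. This set is locally closed. It has at most one point over each $\omega$, by linear independence. As $I$ varies, the projections of these sets cover $\Omega$.

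By Lemma 4.1 and Baire's theorem, it suffices to work on the interior of $\pi(K)$, where $K\subseteq Z$ is of kind (b). The compact set $K'$ is then the graph of a continuous map $w$. With $\psi=L\circ\Theta$ we have $f_0(\omega,x(\omega))=\psi(\omega,w(\omega))$.

The components of $\nabla_w\psi$ are combinations, with smooth coefficients, of those of $F\circ\Theta$. Hence, near $K'$ and for every $m$,
$$|\nabla_w\psi|\le C_m\operatorname{dist}(\cdot,K')^m.\tag{11}$$

Let $h\ne0$ be small, and divide $\mathbb R^l$ into closed cubes of side $|h|$. The connected set $w([\omega,\omega+h])$ lies in a fixed compact set, so it meets at most $C|h|^{-l}$ cubes. Their union is connected. Thus $w(\omega)$ and $w(\omega+h)$ are joined within this union by a polygon $\Gamma$ of length at most $C|h|^{1-l}$. Every point of $\{\omega+h\}\times\Gamma$ is within $C|h|$ of $K'$. Integrating (11) along $\Gamma$ gives
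$$\psi(\omega+h,w(\omega+h))=\psi(\omega+h,w(\omega))+O(|h|^\infty).$$
This is the analogue of (10), and the last paragraph of the proof of Theorem 4.1 applies. $\square$
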